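# Learning an Agent's Type in a Single Round: Any Ball Will Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Albert, and Xu (2024) proved that, under a nondegeneracy condition, a principal can identify an agent's private type by offering one menu of strategies. Their proof overlays the best-response regions of all types, places a small ball inside one cell of the overlay, and solves the agent's problem through its Karush–Kuhn–Tucker (KKT) conditions. We give a proof that needs none of these steps. It starts from an arbitrary ball of strategies, considers one deviation by the agent, and expands one square. The menu is therefore independent of the type set, which may be infinite, and the agent may break ties arbitrarily. We apply the argument to Stackelberg games and contract design, and we show that one menu item per type is enough.

## 1 Introduction

Whoever sets the terms of an economic interaction usually has to do so without knowing the other side's preferences. A firm drafts a bonus scheme before it learns what a worker is good at. A market leader commits to a plan before it learns a rival's payoffs. In such problems the *principal* (she) can let the *agent* (he) pick his terms from a *menu*, and then draw inferences from what he picks and how he acts.

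Han, Albert, and Xu (2024) showed how informative this can be. Their main theorem (Theorem 1 of their paper) says that one menu identifies the agent's type, provided that no two types have parallel utility gradients at the same action. The apparent obstacle is that the agent's action changes with the strategy he selects, so his utility over the menu is only piecewise linear. They overcome it by finding a ball so small, and so placed, that no type changes his action inside it. Does the principal really need to find such a ball?

For intuition, consider a worker who selects a bonus scheme from a menu and then works on one of several projects. It may be hard to predict which project he will choose. Once he has chosen, however, we know that his scheme is the best one on the menu *for that project*. Otherwise he would have kept the project and switched schemes. For a fixed project his expected pay is linear in the scheme, and the maximizer of a linear function over a ball reveals the direction of its gradient.

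In this work we turn that observation into a complete proof of the single-round theorem. The proof is a few lines long, invokes no outside result, and shows that every ball of strategies works.

### 1.1 Related Work

The closest work is that of Han, Albert, and Xu (2024), who brought menus into a literature where the principal had posted one strategy per round (Letchford, Conitzer, and Munagala 2009; Peng et al. 2019). The theorem, the use of a ball as the menu, and formula (2) below are theirs, and we know of no proof of the theorem other than theirs. They derive the formula for a ball on which every type's best response is constant. Our contribution is to observe that it holds on every ball, which removes the construction of the menu from the proof. We do not revisit their results on learning over several rounds.

A second line of research concerns scoring rules. When the agent has only one action, our calculation is the classical proof that the spherical scoring rule is strictly proper, that is, the equality case of the Cauchy–Schwarz inequality (see Gneiting and Raftery 2007; Jose 2009). Ramdas (2026) uses a spherical menu to separate a continuum of types in a statistical contracting problem. Papireddygari and Waggoner (2022) view a menu of contracts as a proper scoring rule offered to an agent whose own action determines the outcome distribution. Our step of holding the action fixed is the same idea, applied to type identification.

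More broadly, the theorem belongs to the study of preference elicitation. Feige and Tennenholtz (2010) elicit a utility vector, up to affine transformations, from one report that selects a lottery. Frongillo and Kash (2012) treat scoring rules and truthful mechanisms in a common convex framework. Wu, Zhong, and Yang (2025) estimate the directions of agents' reward vectors over many rounds in order to minimize the principal's regret.

## 2 Preliminaries

We use the generalized principal-agent model (Myerson 1982) in the form studied by Han, Albert, and Xu (2024). The principal has a strategy space $\mathcal X\subseteq\mathbb R^m$ with nonempty interior. The agent has actions $[n]=\{1,\dots,n\}$ and a private type $\theta$ from a known set $\Theta$. Under strategy $\mathbf x$ and action $j$, type $\theta$ receives

$$V^\theta(\mathbf x,j)=\langle \mathbf v^\theta_j,\mathbf x\rangle+c^\theta_j. \tag{1}$$

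We call $\mathbf v_j^\theta$ a *gradient*. The original theorem takes $\Theta$ to be finite, which we do not require.

A *menu* is a nonempty compact set $\mathcal M\subseteq\mathcal X$. The agent selects $\mathbf x\in\mathcal M$ and takes an action $j$, and the principal observes both. A *response* of type $\theta$ is any pair $(\mathbf x,j)$ that maximizes $V^\theta$ over $\mathcal M\times[n]$. Responses exist by compactness.

**Definition 1.** A menu *learns the type in a single round* if no pair $(\mathbf x,j)$ is a response of two different types.

With such a menu, the principal's observation determines the type however the agent breaks ties. We write $\mathbf a\parallel\mathbf b$ if $\mathbf a=\lambda\mathbf b$ for some $\lambda\in\mathbb R$. A *ball* is a set $B(\mathbf z,r)=\{\mathbf x:\|\mathbf x-\mathbf z\|\le r\}$, where $r>0$ and the norm is Euclidean. The all-ones vector is $\mathbf 1$. Two special cases of the model will serve as applications.

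**Stackelberg Games.** The leader commits to a mixed strategy $\mathbf x$ in the probability simplex $\Delta^m\subseteq\mathbb R^m$. A follower of type $\theta$ who plays $j$ earns $\langle\mathbf f_j^\theta,\mathbf x\rangle$, where $\mathbf f^\theta_j$ is column $j$ of his payoff matrix. The simplex has nonempty interior within its affine hull, so we will work there.

**Contract Design Problems.** A contract $\mathbf x\in\mathbb R^m_{\ge0}$ lists a payment for each of $m$ outcomes. Action $j$ of type $\theta$ produces an outcome distribution $\mathbf p^\theta_j\in\Delta^m$. The agent earns his expected payment less the cost of the action, so his gradient is $\mathbf p^\theta_j$.

## 3 Why is a Single Round Sufficient?

The theorem rests on the following condition, which we take unchanged from Han, Albert, and Xu (2024).

**Assumption 1.** For all distinct $\theta,\theta'\in\Theta$ and every $j\in[n]$, we have $\mathbf v_j^\theta\nparallel\mathbf v_j^{\theta'}$.

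The condition compares gradients only at the same action, and it places no restriction on the constants $c_j^\theta$.

**Theorem 1.** *Under Assumption 1, there is a menu that learns the type in a single round. In fact, every ball $B(\mathbf z,r)\subseteq\mathcal X$ is such a menu.*

*Proof.* We may suppose that $|\Theta|\ge2$. Then no gradient is zero, since $\mathbf 0\parallel\mathbf b$ for every $\mathbf b$.

Let $(\mathbf x,j)$ be a response of type $\theta$ to $B(\mathbf z,r)$, and put $\mathbf u=\mathbf v_j^\theta/\|\mathbf v_j^\theta\|$. The agent cannot gain by keeping action $j$ and selecting $\mathbf z+r\mathbf u$ instead, so (1) gives $\langle\mathbf u,\mathbf x-\mathbf z\rangle\ge r$. Hence

$$\|\mathbf x-\mathbf z-r\mathbf u\|^2=\|\mathbf x-\mathbf z\|^2-2r\langle\mathbf u,\mathbf x-\mathbf z\rangle+r^2\le r^2-2r^2+r^2=0,$$

that is,

$$\frac{\mathbf v_j^\theta}{\|\mathbf v_j^\theta\|}=\frac{\mathbf x-\mathbf z}{r}. \tag{2}$$

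If $(\mathbf x,j)$ is also a response of type $\theta'$, then (2) holds for $\theta'$ too. Thus $\mathbf v_j^\theta\parallel\mathbf v_j^{\theta'}$, and Assumption 1 forces $\theta=\theta'$. $\square$

The proof never asks where a type's best action changes. It therefore also covers instances in which the ball required by the original proof does not exist.

**Example 1.** Let $\mathcal X=[0,1]^2$, $\Theta=(0,1)$, $n=2$, and

$$V^\theta(\mathbf x,1)=x_1+\theta x_2,\qquad V^\theta(\mathbf x,2)=2x_1+\theta x_2-\theta.$$

The gradients $\mathbf v^\theta_j=(j,\theta)$ satisfy Assumption 1. Type $\theta$ switches actions across the line $x_1=\theta$, so every ball $B(\mathbf z,r)\subseteq\mathcal X$ is cut in half by the switching line of type $z_1$. By Theorem 1, each of these balls still learns the type.

We remark that our model spells out two conventions that the original statement leaves implicit: $\mathcal X$ has an interior point, and the action is observed. The original proof uses both, since it centers its ball at an interior point and discards the types that would not have played the observed action. The next two subsections show that the theorem is false if either convention is dropped, and explain what can be said instead.

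### 3.1 Stackelberg Games

On a strategy space with empty interior, Assumption 1 is not enough. Take $\mathcal X=\Delta^3$, one follower action, and two types with payoff columns $(1,0,0)$ and $(2,1,1)$. These columns are not parallel. Yet the two utilities differ by the constant $1$ on $\mathcal X$, so no menu separates the types.

The Stackelberg corollary of Han, Albert, and Xu (2024, Corollary 1) should therefore be read with gradients taken along the simplex. Let $\bar{\mathbf f}_j^\theta=\mathbf f_j^\theta-a_j^\theta\mathbf 1$, where $a_j^\theta$ is the average entry of $\mathbf f_j^\theta$.

**Corollary 1.** *If the vectors $\bar{\mathbf f}^\theta_j$ satisfy Assumption 1, then the menu*

$$\mathcal M=\{\mathbf 1/m+\mathbf y:\ \langle\mathbf 1,\mathbf y\rangle=0,\ \|\mathbf y\|\le1/m\}$$

*lies in $\Delta^m$ and learns the follower's type in a single round.*

*Proof.* The inclusion holds because the coordinates of $\mathbf y$ sum to zero and satisfy $|y_i|\le 1/m$. At $\mathbf 1/m+\mathbf y$, action $j$ earns $\langle\bar{\mathbf f}_j^\theta,\mathbf y\rangle+a_j^\theta$. Now apply Theorem 1 in the Euclidean space $\mathbf 1^\perp$, which contains every $\bar{\mathbf f}_j^\theta$ and in which $\mathbf y$ ranges over a ball. $\square$

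### 3.2 Contract Design Problems

When actions are observed, Theorem 1 applies directly to contracts. When they are hidden, Assumption 1 is again not enough. Take $m=n=2$ and two types with $V^\theta(\mathbf x,j)=x_j$ and $V^{\theta'}(\mathbf x,j)=x_{3-j}$. The assumption holds, but the types differ only in the names of their actions, which the principal cannot see. It suffices to compare distributions across actions as well.

**Corollary 2.** *Suppose that $\mathbf p_j^\theta\ne\mathbf p_k^{\theta'}$ for all $\theta\neq\theta'$ and all $j,k\in[n]$. Then the contract that the agent selects from $B(\mathbf 1,1)$ determines his type, even if his action is hidden.*

*Proof.* All contracts in this ball have nonnegative payments. The derivation of (2) needs only a nonzero gradient, so every response $(\mathbf x,j)$ of type $\theta$ satisfies $\mathbf x-\mathbf 1=\mathbf p_j^\theta/\|\mathbf p_j^\theta\|$. Dividing $\mathbf x-\mathbf 1$ by the sum of its coordinates recovers $\mathbf p_j^\theta$, and this distribution belongs to only one type. $\square$

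## 4 When is a Finite Menu Sufficient?

A ball contains infinitely many strategies. For a finite type set, the principal can discard all but one strategy per type.

**Proposition 1.** *If $\Theta$ is finite and satisfies Assumption 1, then a menu of at most $|\Theta|$ strategies learns the type in a single round.*

*Proof.* Fix a ball $B\subseteq\mathcal X$. For each type $\theta$, choose one response $(\mathbf x^\theta,j^\theta)$ to $B$, and let $\mathcal M=\{\mathbf x^\theta:\theta\in\Theta\}$. Each type attains the same maximum utility on $\mathcal M$ as on $B$, so each of his responses to $\mathcal M$ is also a response to $B$. By Theorem 1, no two types share one. $\square$

The bound cannot be lowered in general. A menu $\mathcal M$ admits at most $n|\mathcal M|$ different observations, so $|\Theta|$ strategies are necessary when $n=1$.

## 5 Conclusion

The single-round theorem of Han, Albert, and Xu follows from one fact: the strategy an agent selects is optimal for the action he takes. On a ball, this fact reveals the direction of that action's gradient, and the direction identifies the type. The principal needs to know the type set only to interpret the response.

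Our argument leaves the questions raised by those authors untouched, including how many rounds are needed when menus have constant size and how to earn high utility while learning. It may help with the second, because the principal is now free to center her ball at whichever interior strategy she prefers.
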